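\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks

\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\taumax}{\tau_{\max}}
\newcommand{\taumaxtwo}{\tau_{\max_2}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof of Bounds on Maximal Leakage\\over Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Makur and Singh recently bounded the growth of maximal leakage when one more node of a Bayesian network is observed. Their proof composes two minimal couplings, each of which needs a condition on a channel. In this paper, we prove their theorem in a few lines. We write the channel at the new node as its column maximum minus a non-negative deficit. This gives an inequality for arbitrary non-negative arrays, and the theorem follows by one substitution. The argument removes the condition on the new node's channel, and it shows that the Doeblin coefficient form of the bound holds for all finite channels. We also give a short construction of the coupling named in the statement of the theorem, including its extension to more general channels with four inputs.
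\end{abstract}

\section{Introduction}

Suppose that a secret $X$ is processed by a network of noisy channels, and that an adversary observes some of the nodes. How much more can the adversary learn by observing one further node? An operational measure for this question is maximal leakage \cite{IWK}. For finite alphabets and a source with full support, it has the closed form
\begin{equation}\label{eq:leakage}
\mathcal{L}(X \to Y) = \log \sum_{y} \max_{x} P_{Y|X}(y|x).
\end{equation}

Makur and Singh \cite[Theorem 2]{MS25} answered the question with a recursive bound. Let $V$ be the observed set, $U$ the new node, and $\pa(U)$ its parents. Their theorem bounds $\exp \mathcal{L}(X \to (V,U))$ by the product of $\exp \mathcal{L}(X \to V)$ and $\exp \mathcal{L}(\pa(U) \to U)$, less a correction. The correction measures how often the parents of $U$ agree across all values of the secret under a certain coupling.

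Their proof invokes the minimal coupling theorem of \cite[Theorem 4]{MS24} twice. The first use couples the copies of $V$, and a three-component mixture extends this coupling to the parents of $U$. The second use couples the copies of $U$, conditionally on every possible tuple of parent values. The bound then comes from conditioning and estimating unions of events in the combined space. Each use of the minimal coupling theorem contributes one hypothesis.

\subsubsection*{Main Contributions}

We derive the theorem from an elementary inequality (Lemma~\ref{lem:main}) that has no coupling in its statement or proof. The coupling named in the theorem serves only to select the arrays to which the inequality is applied. The copies of $U$ are never coupled, so the hypothesis on the channel at $U$ disappears (Theorem~\ref{thm:main}). A second selection proves the Doeblin coefficient bound of \cite[Corollary 1]{MS25} with both of its hypotheses removed (Corollary~\ref{cor:doeblin}). For that bound, this supplies the extension to general channels proposed in \cite[Section VI]{MS25}. We also reprove the two existence results for couplings in \cite{MS25} by arranging subintervals of $[0,1)$. None of our proofs relies on a result of \cite{MS25} or \cite{MS24}.

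\subsection{Related Literature}

The closest work is \cite{MS25}, which contains the only earlier proof of the theorem that we know. The form of the bound, the notion of simultaneous coupling used below, and the events that define the correction are all taken from there. That proof adapts the coupling argument of Polyanskiy and Wu for total variation distance \cite[Theorem 8]{PW}, which was carried over to Doeblin coefficients in \cite{MS24}. For binary secrets, Issa and Wagner \cite{IW} proved an adaptive composition theorem for maximal leakage.

Two classical ideas underlie Lemma~\ref{lem:main}. Bounding a channel by its column maxima is the usual step in cascade and composition bounds for leakage \cite{ES,IWK,EGI}. Isolating the mass common to all rows is Doeblin's minorization \cite{Doeblin}. Our step is to keep the deficit that the first idea discards, to apply the second idea to it, and to allow unnormalized arrays.

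Our coupling constructions follow the pattern of the textbook maximal coupling \cite[Proposition 4.7]{LPW}: place the shared mass first, and the residual mass afterwards. The weights used for four inputs also occur in the mixture of \cite[Appendix B]{MS25}. Couplings that minimize the expected number of distinct values have recently been studied for Markov chain Monte Carlo in \cite{PFKA}.

\section{Background and Preliminaries}

All alphabets are finite. We write $[n] \triangleq \{1,\dots,n\}$ and $(a)_+ \triangleq \max\{a,0\}$. For a channel $P$ whose rows are the probability mass functions (PMFs) $P_1,\dots,P_n$, define
\begin{align*}
\taumax(P) &\triangleq \sum_y \max_{i} P_i(y), \qquad \tau(P) \triangleq \sum_y \min_{i} P_i(y), \\
\taumaxtwo(P) &\triangleq \sum_y \max\nolimits_2\{P_1(y),\dots,P_n(y)\},
\end{align*}
where $\max_2$ is the second largest entry, counted with multiplicity. The \emph{leakage exponent} $\taumax(P)$ is the exponential of \eqref{eq:leakage}, and it is at least $1$. The quantity $\tau(P)$ is the \emph{Doeblin coefficient}.

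Let $Q_1,\dots,Q_n$ be PMFs on $\V \times \Z$, and let $P_i$ be the marginal of $Q_i$ on $\V$. A \emph{coupling} is a family $(V_i,Z_i)_{i \in [n]}$ on one probability space with $(V_i,Z_i) \sim Q_i$ for each $i$. Given a coupling, put
\[
A_v \triangleq \bigcup_{i=1}^n \{V_i = v\}, \qquad v \in \V .
\]
Clearly $\Prob(A_v) \geq \max_i P_i(v)$. Following \cite{MS25}, we call the coupling \emph{simultaneous} if
\begin{equation}\label{eq:simultaneous}
\sum_{v \in \V} \Prob(A_v) = \taumax(P_1,\dots,P_n).
\end{equation}

\section{Simultaneous Couplings}

The main theorem is stated in terms of a simultaneous coupling. The next result guarantees that there is one.

\begin{theorem}[Existence {\cite[Theorem 1]{MS25}}]\label{thm:coupling}
If $\taumaxtwo(P_1,\dots,P_n) \leq 1$, then $Q_1,\dots,Q_n$ have a simultaneous coupling.
\end{theorem}

Appendix~\ref{app:coupling} gives a direct proof. The proofs in the next section do not use it.

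\section{Bounds over Bayesian Networks}

Consider a Bayesian network with a source node $X \in [n]$, which has no parents. Let $V$ be a non-empty set of nodes with joint alphabet $\V$. Let $U \notin V$ be a non-source node from which no directed path leads into $V$; this is the relation $U > V$ of \cite{MS25}. Let $Z = \pa(U)$ have alphabet $\Z$. The sets $V$ and $Z$ may overlap, and either may contain $X$. We abbreviate
\[
Q_i \triangleq P_{V,Z|X=i}, \qquad W \triangleq P_{U|Z}, \qquad T \triangleq \taumax(W).
\]
Given its parents, $U$ is independent of its non-descendants, which include $X$ and $V$. Hence
\begin{equation}\label{eq:markov}
P_{V,U|X}(v,u|i) = \sum_{z \in \Z} Q_i(v,z)\, W(u|z).
\end{equation}
We need nothing else about the network.

\begin{lemma}[Majorant Inequality]\label{lem:main}
If $R_1,\dots,R_n : \V \times \Z \to [0,\infty)$ satisfy $R_i \geq Q_i$ entrywise, then
\begin{align*}
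\taumax(P_{V,U|X}) \leq{}& T \sum_{v} \max_{i} \sum_{z} R_i(v,z) \\
& - (T-1) \sum_{v,z} \min_{i} R_i(v,z).
\end{align*}
\end{lemma}

\begin{proof}
Let $w(u) = \max_z W(u|z)$, and define the deficit $D(u|z) = w(u) - W(u|z) \geq 0$. By \eqref{eq:markov},
\begin{align*}
& P_{V,U|X}(v,u|i) \leq \sum_z R_i(v,z) \big( w(u) - D(u|z) \big) \\
& \quad \leq w(u) \max_j \sum_z R_j(v,z) - \sum_z D(u|z) \min_j R_j(v,z).
\end{align*}
The last expression does not depend on $i$. Maximize over $i$ and sum over $u$ and $v$, using $\sum_u w(u) = T$ and $\sum_u D(u|z) = T-1$ for every $z$.
\end{proof}

\begin{theorem}[Leakage Bound]\label{thm:main}
For any simultaneous coupling of $Q_1,\dots,Q_n$, let
\[
f \triangleq \sum_{v \in \V} \Prob(A_v,\ Z_1 = \dots = Z_n).
\]
Then
\begin{equation}\label{eq:main}
\taumax(P_{V,U|X}) \leq T\, \taumax(P_{V|X}) - (T-1)\, f .
\end{equation}
\end{theorem}

\begin{proof}
Take $R_i(v,z) = \Prob(A_v,\ Z_i = z)$. Since $\{V_i = v\} \subseteq A_v$, we have $R_i \geq Q_i$. Moreover,
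\begin{align*}
\sum_z R_i(v,z) &= \Prob(A_v) \quad \text{for every } i, \\
\min_i R_i(v,z) &\geq \Prob(A_v,\ Z_1 = \dots = Z_n = z).
\end{align*}
Substitute these into Lemma~\ref{lem:main}, and use \eqref{eq:simultaneous} and $T \geq 1$.
\end{proof}

Inequality \eqref{eq:main} is the conclusion of \cite[Theorem 2]{MS25}, where it is stated under the hypotheses
\begin{equation}\label{eq:hypotheses}
\taumaxtwo(P_{V|X}) \leq 1 \quad \text{and} \quad \taumaxtwo(P_{U|\pa(U)}) \leq 1 .
\end{equation}
The first hypothesis only ensures, through Theorem~\ref{thm:coupling}, that $f$ is defined. The second is not needed. Since Theorem~\ref{thm:main} covers every simultaneous coupling, it covers the particular one built in \cite{MS25}, with the same value of $f$. For a coupling that is not simultaneous, the same proof gives \eqref{eq:main} with $\sum_v \Prob(A_v)$ in place of $\taumax(P_{V|X})$.

\begin{corollary}[Doeblin Bound for All Channels]\label{cor:doeblin}
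With no condition on the channels,
\[
\taumax(P_{V,U|X}) \leq T\, \taumax(P_{V|X}) - (T-1)\, \tau(P_{V,Z|X}).
\]
\end{corollary}

\begin{proof}
Take $R_i = Q_i$ in Lemma~\ref{lem:main}.
\end{proof}

In \cite[Corollary 1]{MS25}, this bound requires both hypotheses in \eqref{eq:hypotheses} and is deduced from the internal structure of the coupling. It can now be applied to one node after another in any finite network, with no conditions to check along the way.

\subsection{Application to Two Small Networks}

\subsubsection*{Example 1}
Corollary~\ref{cor:doeblin} can be exact when both hypotheses in \eqref{eq:hypotheses} fail. Let $K$ be the channel on $[3]$ whose output is uniform on the two symbols other than its input. Let $X = (X',X'') \in [3]^2$ and $\epsilon \in (0,1)$. With probability $\epsilon$, the node $V$ equals an erasure symbol $\mathsf{e}$; otherwise it is drawn from $K(\cdot|X')$. Set $Z = 1$ if $V = \mathsf{e}$ and $Z = X''$ otherwise, and let $W = K$. Then
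\begin{align*}
T = \taumaxtwo(W) &= \tfrac32 > 1, \\
\taumax(P_{V|X}) = \taumaxtwo(P_{V|X}) &= \epsilon + \tfrac32 (1-\epsilon) > 1,
\end{align*}
and $\tau(P_{V,Z|X}) = \epsilon$. Both sides of Corollary~\ref{cor:doeblin} equal $\epsilon + \frac94(1-\epsilon)$.

No simultaneous coupling exists here. Indeed, $\sum_v \Prob(A_v)$ is the expected number of distinct values among the $V_i$. They can all agree only at $\mathsf{e}$, so this expectation is at least $2-\epsilon$, which exceeds $\taumax(P_{V|X})$.

\subsubsection*{Example 2}
Theorem~\ref{thm:main} can be strictly stronger than Corollary~\ref{cor:doeblin}, so the freedom to take $R_i \neq Q_i$ matters. Let $n \geq 2$, let $V$ be a noiseless copy of $X$, let $Z$ be independent of $X$, and suppose that $T > 1$. Then $\tau(P_{V,Z|X}) = 0$, and the corollary gives the bound $nT$. The coupling with $V_i = i$ and $Z_1 = \dots = Z_n$ is simultaneous and has $f = n$. Thus \eqref{eq:main} gives the exact value $n$.

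\section{Simultaneous Couplings for $n = 4$}

For four inputs, Makur and Singh found a weaker sufficient condition than that of Theorem~\ref{thm:coupling}. For $I \subseteq [4]$ with $|I| \geq 2$, define
\[
t_I(v) \triangleq \Big( \min_{i \in I} P_i(v) - \max_{j \notin I} P_j(v) \Big)_+, \quad N_I \triangleq \sum_v t_I(v),
\]
where an empty maximum is $0$. For pairs $I = \{i,j\}$, these are the numbers $N_{ij}$ of \cite{MS25}, by the identity
\[
(a - \max\{b,c\})_+ = a - \min\{a,b\} - \min\{a,c\} + \min\{a,b,c\}.
\]

\begin{theorem}[Existence for $n=4$ {\cite[Theorem 3]{MS25}}]\label{thm:four}
The PMFs $Q_1,\dots,Q_4$ have a simultaneous coupling whenever
\begin{align}
& \min\{N_{12},N_{34}\} + \min\{N_{13},N_{24}\} + \min\{N_{14},N_{23}\} \nonumber \\
& \qquad \geq \taumaxtwo(P_1,\dots,P_4) - 1. \label{eq:four}
\end{align}
\end{theorem}

The proof in Appendix~\ref{app:four} changes one step of the proof of Theorem~\ref{thm:coupling}. It reads \eqref{eq:four} as the statement that certain intervals fit inside $[0,1)$. Theorem~\ref{thm:main} applies to the resulting coupling as it stands.

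\section{Conclusion and Future Directions}

The leakage bound of \cite{MS25} rests on one fact: every row of a channel falls short of the column maxima by the same total amount, $T-1$. Using this fact directly shortens the proof, removes one hypothesis from the theorem, and removes both from its corollary. The best choice of majorants in Lemma~\ref{lem:main} is the solution of a linear program. It would be useful to find explicit good choices for structured networks in which no simultaneous coupling exists.

\appendices

\section{Proof of Theorem~\ref{thm:coupling}}\label{app:coupling}

Let $s(v) = \max_2\{P_1(v),\dots,P_n(v)\}$. At most one index $i$ has $P_i(v) > s(v)$, so
\begin{equation}\label{eq:excess}
s(v) + \sum_{i} \big(P_i(v) - s(v)\big)_+ = \max_i P_i(v).
\end{equation}
We define $V_1,\dots,V_n$ on $[0,1)$ with Lebesgue measure.

\emph{Step 1.} Since $\sum_v s(v) \leq 1$, there are disjoint intervals $J_v \subseteq [0,1)$ of lengths $s(v)$. For each $i$ and $v$, set $V_i = v$ on a subinterval of $J_v$ of length $\min\{P_i(v), s(v)\}$.

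\emph{Step 2.} The set on which $V_i$ is still undefined has measure $\sum_v (P_i(v) - s(v))_+$. Split it into pieces of measures $(P_i(v) - s(v))_+$, and set $V_i = v$ on the piece indexed by $v$. Now $V_i \sim P_i$. The event $A_v$ is covered by $J_v$ and the $n$ pieces indexed by $v$. Hence $\Prob(A_v) \leq \max_i P_i(v)$ by \eqref{eq:excess}. The reverse inequality always holds, so \eqref{eq:simultaneous} follows.

\emph{Step 3.} Given $(V_1,\dots,V_n)$, draw each $Z_i$ independently from $Q_i(V_i,\cdot)/P_i(V_i)$. Then $(V_i,Z_i) \sim Q_i$. \hfill $\square$

\section{Proof of Theorem~\ref{thm:four}}\label{app:four}

Below, $I$ ranges over subsets of $[4]$ with $|I| \geq 2$. The number $t_I(v)$ is the length of the set of levels $h \geq 0$ for which $\{i : P_i(v) > h\} = I$. At least two of the $P_i(v)$ exceed $h$ exactly when $h < s(v)$. Therefore
\begin{equation}\label{eq:levels}
\sum_I t_I(v) = s(v), \qquad \sum_{I \ni i} t_I(v) = \min\{P_i(v), s(v)\}.
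\end{equation}
In particular, $\sum_I N_I = \taumaxtwo(P_1,\dots,P_4)$.

Choose intervals $B_I$ of lengths $N_I$ so that the intervals of complementary pairs are nested and any other two intervals are disjoint. The length saved by nesting is the left side of \eqref{eq:four}, so the intervals fit inside $[0,1)$. Split $B_I$ into subintervals $B_{I,v}$ of lengths $t_I(v)$, and set $V_i = v$ on $B_{I,v}$ whenever $i \in I$. There is no conflict, because two sets that contain $i$ are not complementary.

By \eqref{eq:levels}, we have set $V_i = v$ on a set of measure $\min\{P_i(v), s(v)\}$. This set lies in $J_v \triangleq \bigcup_I B_{I,v}$, which has measure at most $s(v)$. Steps 2 and 3 of Appendix~\ref{app:coupling} use only these two facts from Step 1, and they complete the proof. \hfill $\square$

\begin{thebibliography}{10}

\bibitem{IWK}
I.~Issa, A.~B. Wagner, and S.~Kamath, ``An operational approach to information leakage,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, 2020.

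\bibitem{MS25}
A.~Makur and J.~Singh, ``Bounds on maximal leakage over Bayesian networks,'' arXiv:2512.04955, 2025.

\bibitem{MS24}
A.~Makur and J.~Singh, ``Doeblin coefficients and related measures,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~7, 2024, arXiv:2309.08475.

\bibitem{PW}
Y.~Polyanskiy and Y.~Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}. Springer, 2017, arXiv:1508.06025.

\bibitem{IW}
I.~Issa and A.~B. Wagner, ``An adaptive composition theorem for maximal leakage for binary inputs,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2022.

\bibitem{ES}
B.~Espinoza and G.~Smith, ``Min-entropy leakage of channels in cascade,'' in \emph{Formal Aspects of Security and Trust}, LNCS 7140. Springer, 2012, pp.~70--84.

\bibitem{EGI}
A.~R. Esposito, M.~Gastpar, and I.~Issa, ``A new approach to adaptive data analysis and learning via maximal leakage,'' arXiv:1903.01777, 2019.

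\bibitem{Doeblin}
W.~Doeblin, ``Sur les propri\'et\'es asymptotiques de mouvements r\'egis par certains types de cha\^ines simples,'' \emph{Bull. Math. Soc. Roumaine Sci.}, vol.~39, 1937.

\bibitem{LPW}
D.~A. Levin, Y.~Peres, and E.~L. Wilmer, \emph{Markov Chains and Mixing Times}. American Mathematical Society, 2009.

\bibitem{PFKA}
B.~Phan, G.~Flamich, A.~Khisti, and S.~Asoodeh, ``Multi-marginal couplings for Metropolis-Hastings,'' arXiv:2605.12807, 2026.

\end{thebibliography}

\end{document}
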